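\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theos}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The Fourth-Root Law for Convexifying Attention:\\ Optimal convex training with sequence outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the softmax by learned convex weights turns the weight decay training of an attention layer into a group Lasso, provided that the layer makes one scalar prediction per sequence. Transformers make a vector prediction at every position. We determine how well this case can be convexified. Let $d$ be the embedding dimension and $c$ the number of outputs. We first show that a group Lasso approximates the training problem within a factor $O(\sqrt{dc})$, and that no second-order cone regularizer of polynomial size does better, up to logarithms. We then give a semidefinite program of polynomial size, and a procedure that converts its solution into attention heads, with factor $O((dc)^{1/4+\epsilon})$. This holds for all data, all sequence lengths and all nonnegative convex losses. Finally, we prove that the exponent $1/4$ is optimal: under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $(dc)^{1/4}/\log^9(dc)$. With scalar outputs, the same hardness holds for standard softmax attention.
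\end{abstract}

\section{Introduction}
Attention layers \citep{vaswani} are trained by local search on a nonconvex objective. Much of the theory of this process describes gradient methods under assumptions on the data or in a limit of many heads \citep{tarzanagh,goel,petit}. Convex reformulations aim at a guarantee that holds for every dataset. They were developed for two-layer ReLU networks \citep{pilanci}, whose approximability has since been studied \citep{wang,kim}, and were extended to linear and ReLU attention by \citet{sahiner}. \citet{raikova} describes the convex hull of softmax tables with one-dimensional queries and keys.

\citet{ergen} proposed to keep the feature of the softmax that each position averages the tokens, and to learn the averaging matrix directly. Their training problem, equation (5) in their paper, has a target at every position and weight decay on the value and output matrices. They solve several variants of it. With one scalar target per sequence they obtain an exact group Lasso. For vector and matrix targets they replace weight decay by $\ell_1$-type penalties. The problem as first posed was left unsolved. Its difficulty is that a head may send each position to a different token, while all positions share the head's value and output weights.

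By duality, this problem is tied to a geometric one: choose one $d\times c$ matrix from each of $n$ lists so that the sum has the largest spectral norm. For $c=1$ and lists of length two, the optimal approximation factor is $\sqrt{\pi/2}$ \citep{nesterov,briet}. Related constant-factor thresholds are known for kernel clustering \citep{khotnaor}, and \citet{bhattiprolu} study when quadratic maximization over a convex body admits a constant factor. For long lists, the best guarantee we know of comes from sampling random directions and is $\sqrt{dc}$ up to logarithms. When $c=1$, that guarantee is optimal for convex bodies given by an oracle \citep{brieden}.

In this paper, we show that the correct factor is the square root of this bound. We attain it with a convex program and prove a matching lower bound, as summarized in Table~\ref{tab:summary}.

\begin{table}[h]
\centering
\caption{Approximation factors for the training problem \eqref{eq:train}.}\label{tab:summary}
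\begin{tabular}{lll}
\toprule
Method & Factor & Result\\
\midrule
Group Lasso & $\le 9\sqrt{dc}$ & Theorem~\ref{thm:socp}\\
Any second-order cone regularizer of size $S$ & $\Omega(\sqrt{dc}/\log^2S)$ & Theorem~\ref{thm:socp}\\
Semidefinite program of level $L$ & $\le 6(dc)^{1/4}(d+c)^{1/(2L)}$ & Theorem~\ref{thm:sdp}\\
Any efficient algorithm, under randomized ETH & $>(dc)^{1/4}/\log^9(dc)$ & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove an unconditional limit on group Lasso reformulations, which is tight up to logarithmic factors.
\item We give a convex program that passes this limit, together with a deterministic method for recovering attention heads from its solution.
\item We prove that its exponent is optimal among all efficient algorithms, for every fixed polynomial relation between $d$ and $c$.
\item We transfer the hardness result to softmax attention with weight decay on all four weight matrices.
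\end{itemize}

\subsection{Notations}
There are $N$ sequences, each with $n$ tokens in $\R^d$, and $c$ outputs per position. The number of heads is $h$. We write $[n]=\{1,\dots,n\}$ and use $t$ for query positions and $k$ for key positions. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. Inner products of arrays are entrywise, $\one[\cdot]$ is an indicator, and $\log$ has base two.

\section{Attention-only networks with sequence outputs}
Let $\Delta$ be the set of row-stochastic $n\times n$ matrices. Given $X_i\in\R^{n\times d}$, $Y_i\in\R^{n\times c}$, a nonnegative convex loss $\mathcal L$ and $\beta>0$, the problem of \citet{ergen} is
\begin{equation}\label{eq:train}
p^*=\min_{h}\ \min_{W_j\in\Delta,\,V_j,\,O_j}\ \sum_{i=1}^N\mathcal L\Big(\sum_{j=1}^hW_jX_iV_jO_j,\,Y_i\Big)+\frac\beta2\sum_{j=1}^h\big(\|V_j\|_F^2+\|O_j\|_F^2\big),
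\end{equation}
where $V_j\in\R^{d\times d}$ and $O_j\in\R^{d\times c}$. As usual in convex reformulations, the number of heads is not restricted. We call $\frac12\sum_j(\|V_j\|_F^2+\|O_j\|_F^2)$ the \emph{cost} of the network.

A network acts on its input through the array of $d\times c$ matrices
\[
Z_{tk}=\sum_j(W_j)_{tk}V_jO_j,\qquad t,k\in[n].
\]
Its output at position $t$ on tokens $x_1,\dots,x_n$ is $\sum_kZ_{tk}^\top x_k$. Hence the total loss is a convex function $\ell(Z)$. The array lies in the subspace $\mathcal Z$ on which $\sum_kZ_{tk}$ does not depend on $t$.

A \emph{routing} is a map $\pi:[n]\to[n]$. For a routing and unit vectors $u\in\R^d$, $v\in\R^c$, the array with blocks $\one[\pi(t)=k]\,uv^\top$ is an \emph{atom}. Let $R$ be the norm on $\mathcal Z$ whose unit ball is the convex hull of the atoms.

\begin{lems}\label{lem:atomic}
The least cost of a network with array $Z$ is $R(Z)$. Consequently,
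\[
p^*=\min_{Z\in\mathcal Z}\ \ell(Z)+\beta R(Z).
\]
For each $Z\in\mathcal Z$, a network with array $Z$ and cost at most $3\sum_{t,k}\|Z_{tk}\|_*$ can be found in polynomial time.
\end{lems}

This formulation is convex, but its definition involves all $n^n$ routings. The dual quantity is the selection problem from the introduction:
\[
R^*(G):=\max_{R(Z)\le1}\ip GZ=\max_\pi\Big\|\sum_tG_{t,\pi(t)}\Big\|.
\]

\section{Convex optimization for sequence outputs}
We say that an algorithm has \emph{factor} $\kappa$ if it returns a number in $[p^*,\kappa p^*]$. A network with objective at most $\kappa p^*$ provides such a number. Our upper bounds are understood up to the additive tolerance of the convex solver.

\subsection{Group Lasso programs}
The natural extension of the group Lasso to many positions is
\[
\Lambda(Z)=\max_t\sum_k\|Z_{tk}\|_F .
\]
For a single query and $c=1$, this is the exact regularizer found by \citet{ergen}. To describe its possible refinements, say that a norm has an \emph{$(S,m)$-representation} if its unit ball is a linear image of an affine section of a product of positive semidefinite cones, whose orders are at most $m$ and sum to at most $S$. Linear and second-order cone constraints of total dimension $S$, with arbitrary auxiliary variables, give an $(O(S),2)$-representation.

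\begin{theos}\label{thm:socp}
We have $\Lambda\le R\le9\sqrt{dc}\,\Lambda$ on $\mathcal Z$. Conversely, let $n\ge d+c$. If a norm $\Gamma$ has an $(S,m)$-representation and $\Gamma\le R\le\rho\,\Gamma$, then
\[
\rho\ \ge\ \frac{\sqrt{dc}}{128\,m\log^2(4S)} .
\]
\end{theos}

A gap between the norms is also a gap between training objectives. To see this, take the standard basis matrices as inputs, use the squared loss, and let $\beta\to0$. The lower bound adapts the hypercontractive method that \citet{fawzi} and \citet{song} used for approximations of the semidefinite cone.

\subsection{A semidefinite program}
Theorem~\ref{thm:socp} shows that a polynomial improvement requires large semidefinite blocks. We build them from local information about the routing, in the manner of the hierarchies of \citet{sherali} and \citet{lasserre}.

A \emph{partial routing} is a set $P$ of pairs $(t,k)$ with distinct first coordinates. Fix a level $L\ge1$. For each partial routing with $|P|\le2L$, introduce a symmetric matrix $B_P$ of order $d+c$. Put $B_P=0$ when $P$ assigns two keys to one query. Define
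\begin{equation}\label{eq:gamma}
\begin{aligned}
\Gamma_L(Z)=\min\ \tfrac12\tr B_\emptyset\quad\text{s.t.}\quad
&B_P\succeq0&&(|P|\le2L),\\
&\textstyle\sum_kB_{P\cup\{(t,k)\}}=B_P&&(|P|<2L,\ t\in[n]),\\
&\big[B_{P\cup P'}\big]_{|P|,|P'|\le L}\succeq0,\\
&B_{\{(t,k)\}}=\begin{pmatrix}*&Z_{tk}\\Z_{tk}^\top&*\end{pmatrix}&&(t,k\in[n]).
\end{aligned}
\end{equation}
This description has size $n^{O(L)}\operatorname{poly}(d,c)$.

\begin{theos}\label{thm:sdp}
Let $\kappa_L=6(dc)^{1/4}(d+c)^{1/(2L)}$. Then $\Gamma_L\le R\le\kappa_L\Gamma_L$ on $\mathcal Z$. In particular, the convex program
\begin{equation}\label{eq:convex}
p_L=\min_{Z\in\mathcal Z}\ \ell(Z)+\beta\,\Gamma_L(Z)
\end{equation}
satisfies $p_L\le p^*\le\kappa_Lp_L$.
\end{theos}

The proof runs the power method on the unknown matrix $\sum_tG_{t,\pi(t)}$. Each iterate is a sum of short products of blocks, and these products can be listed without knowing $\pi$. Suppose that no listed vector, paired with a sign vector, gives an atom of correlation above $\tau$ with $G$. Then alternate steps expand the iterates by at most $O(\tau\sqrt c)$ and $O(\tau\sqrt d)$. The top singular value is controlled by the geometric mean of these rates, which gives the fourth root. The same argument finds the heads.

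\begin{props}\label{prop:round}
Given a feasible point of \eqref{eq:gamma} with value $\gamma$, a deterministic algorithm running in time $n^{O(L)}\operatorname{poly}(d,c)$ finds a network with array $Z$, with $O(n^3c)$ heads, and with cost at most $\kappa_L\gamma$.
\end{props}

The recovered network makes the same predictions as the convex model on every input, so only the penalty is increased. A constant level gives the factor $O((dc)^{1/4+\epsilon})$ in polynomial time. The level $L=\lceil\log(d+c)\rceil$ gives the factor $9(dc)^{1/4}$ in quasi-polynomial time.

\subsection{Optimality of the fourth root}
The randomized Exponential Time Hypothesis (ETH) implies, by sparsification, that no bounded-error algorithm decides 3SAT with $r$ clauses in time $2^{o(r)}$ \citep{ipz,dell}.

\begin{theos}\label{thm:hard}
Assume randomized ETH, and fix a rational $\theta\ge0$. No randomized algorithm that runs in time $I^{O(\log(dc))}$ on inputs of length $I$ achieves the factor
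\[
(dc)^{1/4}/\log^9(dc)
\]
for \eqref{eq:train} for all large $dc$. This holds even for the squared loss, with $c=d^\theta$ and $n\le2^{\log^9(dc)}$.
\end{theos}

Thus the optimal exponent in polynomial time is exactly $1/4$. In time $I^{O(\log(dc))}$, the optimal factor is determined up to logarithms.

In the reduction for $c=1$, queries are hyperplanes of $\F_q^4$ and keys are local pieces of an algebraic proof. A hyperplane contains a $1/q$ fraction of the points, so a correct proof has correlation $q^{-1/2}$ with each of its pieces. If there is no correct proof, no unit vector has average correlation much above $q^{-1}$. This gap of about $\sqrt q$ survives a random projection to dimension $d=q^2$.

The reduction combines known tools. The encoding follows \citet{polishchuk} and \citet{bensudan}. The agreement argument is that of \citet{razsafra}, which becomes nearly optimal for three-dimensional pieces \citep{minzer}. Random masking, as in zero-knowledge proofs \citep{bcgv}, lets us write down the training targets without knowing a satisfying assignment.

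\subsection{Extension to softmax attention}
For scalar outputs, our bound in the unsatisfiable case holds however the attention weights are chosen. It therefore also applies when they depend on the tokens.

\begin{cors}\label{cor:softmax}
Theorem~\ref{thm:hard} with $c=1$ also holds for the model
\[
\sum_{j=1}^h\operatorname{softmax}\big(XQ_jK_j^\top X^\top\big)XV_jO_j,
\]
with $Q_j,K_j\in\R^{d\times d}$, unrestricted $h$, and weight decay on all four matrices.
\end{cors}

\section{Conclusion}
We determined the approximability of weight decay training for row-stochastic attention with sequence outputs. Second-order cone regularizers stop at the factor $\sqrt{dc}$, a semidefinite program reaches $(dc)^{1/4}$, and under randomized ETH no efficient algorithm improves the exponent.

These results concern one layer and worst-case data, and we have not tested the programs numerically. The hard sequences have length quasi-polynomial in $d$, so the optimal factor for polynomial length remains open. For softmax attention we prove only the lower bound.

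\newpage
\appendix
\part*{Appendix}
\section{Proofs of the results in the main paper}

\subsection{Proof of Lemma \ref{lem:atomic}}
Every row-stochastic matrix is a convex combination of routings, and $\frac12(\|V\|_F^2+\|O\|_F^2)\ge\|VO\|_*$. Taking singular value decompositions shows that a network with array $Z$ has cost at least $R(Z)$. Conversely, $\lambda$ times an atom is a head of cost $\lambda$, with $V=\sqrt\lambda\,ue_1^\top$ and $O=\sqrt\lambda\,e_1v^\top$.

For the last claim, let $\pi_0$ send every query to key $1$, and let $\pi_{tk}$ differ from $\pi_0$ only by sending $t$ to $k$. Use one head with routing $\pi_0$ and $VO=\sum_kZ_{1k}$. For each $t$ and each $k\ne1$, add a head with routing $\pi_{tk}$ and $VO=Z_{tk}$, and a head with routing $\pi_0$ and $VO=-Z_{tk}$. The resulting array is $Z$, and balanced factorizations give the stated cost. \qed

\subsection{Proof of Theorem \ref{thm:socp}}
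We start with two facts that are also used for Theorem~\ref{thm:sdp}. For an array $G$, put
\[
\phi_G(u,v)=\max_\pi\Big|\sum_tu^\top G_{t,\pi(t)}v\Big|,\qquad
\tilde G_{tk}=G_{tk}-G_{t1}+\one[t=1]\sum_{t'}G_{t'1}.
\]
The maximum is easy to compute, since for each sign the queries can be optimized separately. On $\mathcal Z$ we have $\ip{\tilde G}Z=\ip GZ$. With $a_{tk}=u^\top G_{tk}v$,
\begin{equation}\label{eq:center}
\sum_t\max_k|u^\top\tilde G_{tk}v|\le\sum_t\big(\max_ka_{tk}-\min_ka_{tk}\big)+\Big|\sum_ta_{t1}\Big|\le3\phi_G(u,v).
\end{equation}
Next, there is an explicit family $\mathcal S_d$ of $O(d^2)$ sign vectors whose coordinates are uniform and four-wise independent \citep{abi}. For $s$ uniform in $\mathcal S_d$ we have $\E\ip sz^2=\|z\|^2$ and $\E\ip sz^4\le3\|z\|^4$. H\"older's inequality gives
\begin{equation}\label{eq:khin}
\|z\|\le\sqrt3\,\E|\ip sz|.
\end{equation}

\paragraph{Upper bound.}
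Atoms have $\Lambda=1$, so $\Lambda\le R$. Applying \eqref{eq:khin} twice gives $\|M\|_F\le3\,\E|s^\top Ms'|$ for independent $s\in\mathcal S_d$ and $s'\in\mathcal S_c$. By \eqref{eq:center},
\[
\ip GZ\le\Lambda(Z)\sum_t\max_k\|\tilde G_{tk}\|_F\le9\Lambda(Z)\,\E\phi_G(s,s')\le9\sqrt{dc}\,\Lambda(Z)R^*(G).
\]
Duality gives $R\le9\sqrt{dc}\,\Lambda$.

\paragraph{Lower bound.}
Let $T=d+c$. Let $\xi=x\otimes u\otimes v$, where $x$, $\sqrt d\,u$ and $\sqrt c\,v$ are independent uniform sign vectors of lengths $T$, $d$ and $c$. Associate with $\xi$ the atom with vectors $u,v$ that routes $t\le T$ to key $2$ when $x_t=-1$, and routes all other queries to key $1$.

Let $W=(W_1,\dots,W_T)$ be an independent $T\times d\times c$ array of uniform signs. Set $G_{t1}=W_t$ and $G_{t2}=-W_t$ for $t\le T$, with all other blocks zero. The inner product of $G$ with the atom is $\ip W\xi$. Also, $R^*(G)$ is at most $\sqrt T$ times the maximum of $W$ as a trilinear form on unit vectors. For Gaussian entries that maximum has mean at most $\sqrt T+\sqrt d+\sqrt c$ by the Sudakov--Fernique inequality, and passing to signs costs a factor at most $\sqrt{\pi/2}$. Thus $\E R^*(G)\le4T$, and the event $\mathcal E=\{R^*(G)\le8T\}$ has probability at least $1/2$.

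Define $\sigma(\xi,W)=\one[\mathcal E]\,\big(\rho-\ip W\xi/(8T)\big)$. Since $\rho\ge1$, $\E\xi=0$ and $\E_\xi\ip W\xi^2=T$,
\begin{equation}\label{eq:slack}
0\le\sigma\le2\rho,\qquad\E\sigma\le\rho,\qquad\big|\E[\sigma\ip W\xi]\big|\ge1/16.
\end{equation}
The unit ball of $\Gamma$ contains all atoms, and on $\mathcal E$ it satisfies $\ip GZ/(8T)\le\rho$. Restrict its representing cone to the smallest face containing the affine section, so that strong conic duality holds. As in \citet{gpt}, duality gives a factorization
\[
\sigma(\xi,W)=\sum_i\tr\big(A_i(\xi)B_i(W)\big),\qquad A_i,B_i\succeq0 .
\]
The orders are at most $m$ and sum to at most $S+1\le2S$. The extra scalar block absorbs the slack of an inequality that is not tight.

We may assume that $\E A_i$ and $\E B_i$ are invertible, by repeatedly compressing both factors to the range of a singular mean. A change $A_i\mapsto UA_iU^\top$, $B_i\mapsto U^{-\top}B_iU^{-1}$ then makes both means equal to one diagonal matrix with entries $s_{i\alpha}>0$. Averaging \eqref{eq:slack} over one or both arguments gives
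\[
\sum_{i,\alpha}s_{i\alpha}^2\le\rho,\qquad (A_i)_{\alpha\alpha},\ (B_i)_{\alpha\alpha}\le2\rho/s_{i\alpha}.
\]
Let $p=2\log(4S)$ and $p'=p/(p-1)$. These diagonal entries have $L_{p'}$ norm at most $\lambda_{i\alpha}=(2\rho)^{1/p}s_{i\alpha}^{1-2/p}$. By positive semidefiniteness and Cauchy--Schwarz, the $(\alpha,\alpha')$ entries have $L_{p'}$ norm at most $\sqrt{\lambda_{i\alpha}\lambda_{i\alpha'}}$.

A polynomial of degree $j$ in independent signs has $L_p$ norm at most $(p-1)^{j/2}$ times its $L_2$ norm \citep[Theorem 9.21]{odonnell}. Apply this to linear functions of $\xi$ and of $W$. H\"older's inequality gives, for scalar functions $f$ and $g$,
\[
\|\E[f(\xi)\xi]\|_F\le\frac{p^{3/2}}{\sqrt{dc}}\|f\|_{L_{p'}},\qquad\|\E[g(W)W]\|_F\le p^{1/2}\|g\|_{L_{p'}}.
\]
Expanding the factorization entry by entry, we obtain
\[
\frac1{16}\le\frac{p^2}{\sqrt{dc}}\sum_i\Big(\sum_\alpha\lambda_{i\alpha}\Big)^2
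\le\frac{p^2m}{\sqrt{dc}}\,(2\rho)^{2/p}(2S)^{2/p}\rho^{1-2/p}=\frac{2p^2m\rho}{\sqrt{dc}} .
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm:sdp}}
For an atom $(\pi,u,v)$, put $y=(u,v)$ and $B_P=\one[\pi\text{ extends }P]\,yy^\top$. This is feasible in \eqref{eq:gamma} with value one. Taking nonnegative combinations gives $\Gamma_L\le R$.

The other inequality follows by duality from the next lemma. The use of the input's own rows as test vectors also appears in work on matrix $p\to q$ norms \citep{guth}. Here we use products of blocks.

\begin{lems}\label{lem:oracle}
Let $\kappa=\sqrt{27}\,(dc)^{1/4}(d+c)^{1/(2L)}$. Given $G$, one can find in time $n^{O(L)}\operatorname{poly}(d,c)$ an atom $A$ with $\ip GA\ge0$ such that
\[
\ip GZ\le\kappa\,\ip GA\,\Gamma_L(Z)\qquad\text{for all }Z\in\mathcal Z.
\]
\end{lems}

\begin{proof}
For a word $\omega=((t_1,k_1),\dots,(t_j,k_j))$, define
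\[
M_{tk}=\begin{pmatrix}0&\tilde G_{tk}\\\tilde G_{tk}^\top&0\end{pmatrix},\qquad M_\omega=M_{t_jk_j}\cdots M_{t_1k_1}.
\]
List the nonzero vectors $M_\omega e_i$ with $0\le|\omega|<2L$ and $i\in[d+c]$. Each has the form $(u,0)$ or $(0,v)$, and the form alternates with $|\omega|$. Pair each such $u$ with every member of $\mathcal S_c$, and each such $v$ with every member of $\mathcal S_d$. Let $\tau$ be the largest value of $\phi_G(u,v)/(\|u\|\|v\|)$ among these pairs. The best pair gives an atom $A$ with $\ip GA=\tau$.

For a listed vector $y=(u,0)$, \eqref{eq:khin} and \eqref{eq:center} give
\begin{equation}\label{eq:growth}
\sum_t\max_k\|M_{tk}y\|\le\sqrt3\,\E_{s\in\mathcal S_c}\sum_t\max_k|u^\top\tilde G_{tk}s|\le\sqrt{27c}\,\tau\|y\|.
\end{equation}
For $y=(0,v)$, the same bound holds with $d$ in place of $c$.

Take any feasible point of \eqref{eq:gamma}. Write $B_\omega$ for the matrix indexed by the set of letters of $\omega$, and put
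\[
m_j=\sum_{|\omega|=j}\tr(M_\omega B_\omega),\qquad0\le j\le2L.
\]
Then $m_0=\tr B_\emptyset$ and $m_1=2\ip GZ$. We may assume $m_1>0$.

The block constraint provides matrices $U_P$ with $B_{P\cup P'}=U_PU_{P'}^\top$. Set $C_j=\sum_{|\omega|=j}M_\omega U_\omega$ for $j\le L$, where $U_\omega=0$ for a conflicting word. Transposing $M_\omega$ reverses the word, so $\ip{C_i}{C_j}=m_{i+j}$. In particular,
\[
\|C_j\|_F^2=\ip{C_{j-1}}{C_{j+1}}\le\|C_{j-1}\|_F\|C_{j+1}\|_F\qquad(1\le j<L).
\]
The ratios $\|C_{j+1}\|_F/\|C_j\|_F$ are therefore positive and nondecreasing. It follows that
\begin{equation}\label{eq:moment}
m_1\le\|C_0\|_F\|C_1\|_F\le m_0\,(m_{2L}/m_0)^{1/(2L)}.
\end{equation}

To bound $m_{2L}$, let $a_{i,j}=\sum_{|\omega|=j}\|M_\omega e_i\|\tr B_\omega$. Since $B_\omega\succeq0$ and $\|M_\omega\|\le\sum_i\|M_\omega e_i\|$, we have $m_{2L}\le\sum_ia_{i,2L}$. The marginal constraints give
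\[
a_{i,j+1}\le\sum_{|\omega|=j}\tr B_\omega\sum_t\max_k\|M_{tk}M_\omega e_i\| .
\]
By \eqref{eq:growth}, successive steps multiply $a_{i,j}$ by at most $\sqrt{27c}\,\tau$ and $\sqrt{27d}\,\tau$, in alternation. As $a_{i,0}=m_0$,
\[
m_{2L}\le(d+c)\,m_0\big(27\sqrt{dc}\,\tau^2\big)^L.
\]
Substitution in \eqref{eq:moment} gives $m_1\le\kappa\tau m_0$, as required.
\end{proof}

The bounds on $p^*$ now follow from Lemma~\ref{lem:atomic} and $\ell\ge0$. \qed

\subsection{Proof of Proposition \ref{prop:round}}
We use the standard greedy construction of an approximate convex combination. Start with $E_0=0$. Let $A_j$ be the atom that Lemma~\ref{lem:oracle} returns for $G=E_j$, and put
\[
E_{j+1}=E_j+Z-\kappa\gamma A_j .
\]
The lemma gives $\ip{E_j}{Z-\kappa\gamma A_j}\le0$. Positive semidefiniteness gives $\|Z_{tk}\|_*\le\frac12\tr B_{\{(t,k)\}}$, so $\|Z\|_F\le\gamma\sqrt n$. Also $\|A_j\|_F=\sqrt n$. Hence $\|E_J\|_F^2\le4J\kappa^2\gamma^2n$.

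Take $J=3600n^3c$ and write
\[
Z=\frac{\kappa\gamma}J\sum_{j<J}A_j+\frac{E_J}J .
\]
The first term is a network of cost $\kappa\gamma$. The second lies in $\mathcal Z$, and Lemma~\ref{lem:atomic} realizes it with $O(n^2)$ heads and cost at most $3n\sqrt c\,\|E_J\|_F/J\le\kappa\gamma/10$. Since $1.1\sqrt{27}<6$, the total is at most $\kappa_L\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
We first build a hard family of vectors, and then use two such families to define a training problem. Consider a 3CNF formula with $r$ clauses, where $r$ is large. Let $D$ be the least power of four with $D^4\ge3r$.

\begin{lems}\label{lem:core}
Let $q$ be a power of $D$ with $\log q=\Theta(r^{1/10})$. There are $T\le w$, with $\log w=O(r^{0.85}\log^2r)$, and a randomized algorithm running in time $w^{O(1)}$ that outputs rational vectors $x_{tk}\in\R^{q^2}$ and rational probability vectors $(p_{tk})_{k\in[w]}$, for $t\in[T]$. With probability at least $0.95$, the following hold.
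\begin{enumerate}
\item[(a)] $\frac1T\sum_{t,k}p_{tk}\|x_{tk}\|^2\ge\frac12$.
\item[(b)] If the formula is satisfiable, there is a finitely supported random pair $(u,\pi)$, with $\pi:[T]\to[w]$, such that $\E\|u\|\le10\sqrt q$ and $\E\big[u\,\one[\pi(t)=k]\big]=p_{tk}x_{tk}$ for all $t,k$.
\item[(c)] If the formula is unsatisfiable, then $\frac1T\sum_t\max_k|\ip u{x_{tk}}|\le\nu\|u\|/q$ for all $u$. Here $\nu=C\sqrt{\log w}$ for an absolute constant $C\ge1$.
\end{enumerate}
\end{lems}

\begin{proof}
Let $\Omega=\F_D^4\subset\F_q^4$. We use three standard facts about polynomials over $\F_q$.
\begin{itemize}
\item Every function on $\Omega$ extends to a polynomial of degree at most $4D$.
\item A polynomial of degree at most $e$ that vanishes on $\Omega$ equals $\sum_{i=1}^4(z_i^D-z_i)Q_i$, with $\deg Q_i\le e-D$ \citep{alon}.
\item A nonzero polynomial of degree $e$ in $j$ variables has at most $eq^{j-1}$ zeros.
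\end{itemize}
All degrees below are $O(D)$, while $q$ exceeds every fixed power of $D$. We can therefore identify these polynomials with the functions they define.

\paragraph{Step 1: polynomial identities.}
View $\Omega$ as an $\F_2$-vector space of dimension $b=4\log D$. Let $\mathcal A$ consist of a basis and the zero vector. Place the $3r$ literal occurrences at distinct points of $\Omega$. Let $\psi$ cycle through the occurrences of each variable, and let $\psi'$ cycle through the occurrences in each clause. Both fix the unused points.

A satisfying assignment is a function $f$ on $\Omega$ with $f^2=f$ and $f\circ\psi=f$ that obeys, at each used point, one cubic equation in $f$, $f\circ\psi'$ and $f\circ\psi'^2$. Every permutation of $\Omega$ is a composition of $2b-1$ maps $z\mapsto z+s(z)a$, with $a\in\mathcal A$ and $s:\Omega\to\{0,1\}$, which can be found efficiently \citep{benes}. Composition with such a map is expressed by the equation
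\[
f_{\rm new}(z)=(1-s(z))f_{\rm old}(z)+s(z)f_{\rm old}(z+a).
\]
Thus the formula is satisfiable if and only if there are $O(b)$ functions $f_j:\Omega\to\F_q$ obeying $O(b)$ equations
\begin{equation}\label{eq:grid}
P_l\big(z,(f_j(z+a))_{j,\,a\in\mathcal A}\big)=0\qquad(z\in\Omega).
\end{equation}
Each $P_l$ has degree at most three in the function values. After interpolation, its coefficients have degree at most $4D$ in $z$.

Fix a linear map $\sigma$ of $\F_q^4$ with no eigenvalue in $\F_q$, such as multiplication by an element of $\F_{q^4}\setminus\F_q$. Put $\sigma_a(z)=\sigma(z+a)$, $\delta_0=4D+b+2$ and $\delta=4D+3\delta_0$. Consider tuples of polynomials $F=(\hat f_j,f_{ja},Q_{li})$ with
\[
\deg\hat f_j,\ \deg f_{ja}\le\delta_0,\qquad\deg Q_{li}\le\delta-D,
\]
subject to the identities
\begin{align}
f_{ja}(z)&=\hat f_j(\sigma_a(z)),\label{eq:copy}\\
P_l\big(z,(f_{ja}(z))_{j,a}\big)&=\sum_{i=1}^4(z_i^D-z_i)Q_{li}(z).\label{eq:zero}
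\end{align}
A solution gives a solution of \eqref{eq:grid} by $f_j(z)=\hat f_j(\sigma z)$. Conversely, a solution of \eqref{eq:grid} extends to a solution of these identities by the first two facts above. The tuple has $J=O(b^2)$ components, and each identity has degree at most $\delta$.

\paragraph{Step 2: labels and vectors.}
The queries are the affine hyperplanes $H\subset\F_q^4$ that avoid $\Omega\cup\sigma\Omega$. Each point lies in a $1/q$ fraction of all hyperplanes, so their number satisfies $q^4/2\le T\le2q^4$.

A \emph{label} of $H$ is a pair $k=(F_H,\mu_H)$. Here $\mu_H$ is any affine function $H\to\F_q$, and $F_H$ is a tuple of polynomials on $H$ with the degree bounds above. We require \eqref{eq:zero} at every $z\in H$, and \eqref{eq:copy} whenever both $z$ and $\sigma_a(z)$ lie in $H$. There are at most $w=q^{J(\delta+1)^3+4}$ labels, and $\log w=O(r^{0.85}\log^2r)$.

Let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character. In the Euclidean space with orthonormal basis indexed by $\F_q^4\times\F_q^J$, define the unit vectors
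\[
g_{Hk}=q^{-3/2}\sum_{z\in H}\chi(\mu_H(z))\,e_{z,F_H(z)}.
\]

\paragraph{Step 3: the distributions and the satisfiable case.}
Define $p_H$ by the following experiment. Choose independent uniform polynomials $\hat f_j$ of degree at most $\delta_0$, define $f_{ja}$ by \eqref{eq:copy}, and restrict all of them to $H$. Choose the $Q_{li}$ uniformly among the solutions of \eqref{eq:zero} on $H$ that obey the degree bound. Choose $\mu_H$ uniformly and independently.

Such $Q_{li}$ always exist. Let $\ell_H$ be an affine form defining $H$, and let $C_l$ be the left side of \eqref{eq:zero}. Since $\ell_H$ has no zero in $\Omega$, some $B$ of degree at most $4D$ makes $C_l-\ell_HB$ vanish on $\Omega$. The second fact above then gives the $Q_{li}$.

The restrictions of $(\hat f_j,f_{ja})$ are uniform on the image of a known linear map. Hence $p_H$ can be computed in time $w^{O(1)}$ by linear algebra and enumeration. We pad the list of labels to length $w$ with repeated labels of probability zero.

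Now suppose that $(f_j)$ solves \eqref{eq:grid}. Choose the $\hat f_j$ independently and uniformly subject to $\hat f_j(\sigma z)=f_j(z)$ on $\Omega$. Define $f_{ja}$ by \eqref{eq:copy}, and choose the $Q_{li}$ uniformly among the global solutions of \eqref{eq:zero}. Let $\mu$ be an independent uniform affine function on $\F_q^4$. We claim that $\pi(H)=(F|_H,\mu|_H)$ has law $p_H$.

First, the restrictions of $\hat f_j$ and $f_{ja}$ to $H$ depend only on the values of $\hat f_j$ on the $b+2$ hyperplanes $H$ and $\sigma_aH$, $a\in\mathcal A$. These avoid $\sigma\Omega$. Let $\ell$ be the product of their affine forms. Adding $\ell B$ to $\hat f_j$, with $\deg B\le4D$, preserves the restrictions and can change the values on $\sigma\Omega$ arbitrarily. The law of the restrictions is therefore independent of the prescribed values.

Second, condition on all $\hat f_j$. Take any solution of \eqref{eq:zero} on $H$, and extend it to polynomials $\tilde Q_{li}$ of the same degrees. Then
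\[
C_l-\sum_i(z_i^D-z_i)\tilde Q_{li}=\ell_HB
\]
for some $B$ of degree at most $\delta-1$ that vanishes on $\Omega$. Write $B=\sum_i(z_i^D-z_i)B_i$ with $\deg B_i\le\delta-1-D$. The polynomials $\tilde Q_{li}+\ell_HB_i$ form a global solution with the given restriction. Restriction is thus a surjective affine map between the solution spaces, so it preserves uniformity. This proves the claim.

Define
\begin{equation}\label{eq:witness}
u_0=q^{-3/2}\sum_{z\in\F_q^4}\chi(\mu(z))\,e_{z,F(z)},\qquad\|u_0\|^2=q.
\end{equation}
For $z\notin H$, the value $\mu(z)$ is uniform given $F$ and $\mu|_H$. Hence $\E[u_0\mid F,\mu|_H]=g_{H,\pi(H)}$, and
\begin{equation}\label{eq:yes}
\E\big[u_0\,\one[\pi(H)=k]\big]=p_{Hk}\,g_{Hk}.
\end{equation}

\paragraph{Step 4: the unsatisfiable case.}
Fix one label for each query. Call $H$ and $H'$ \emph{adjacent} if $F_H=F_{H'}$ on $H\cap H'$. This includes equal and parallel hyperplanes. Let $\eta$ be the fraction of ordered pairs that are adjacent. We show that $\eta\ge20\delta/q$ implies satisfiability.

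\emph{A large clique.} If $H,H'$ are not adjacent, some component of $F_H-F_{H'}$ is a nonzero polynomial on the plane $H\cap H'$. It vanishes on at most $\delta$ lines. A common neighbor either misses this plane or meets it in one of those lines. At most $q^2$ hyperplanes miss a plane, and $q^2+q+1$ contain a line. So there are at most $m=4\delta q^2$ common neighbors.

Let $n_H$ be the number of neighbors of $H$, and let $b_H$ be the number of nonadjacent ordered pairs among them. Then
\[
\sum_Hb_H\le mT^2,\qquad\sum_{H:\,n_H\ge\eta T/2}n_H^2\ge\tfrac34\eta^2T^3 .
\]
Some $H$ therefore has $n_H\ge\eta T/2$ and $b_H/n_H^2\le4m/(3\eta^2T)\le1/6$. At least half of its neighbors are each adjacent to at least two thirds of its neighbors. Any two of these have at least $n_H/3>m$ common neighbors, so they are adjacent. We obtain a clique $\mathcal C$ of size at least $\eta T/4\ge2.5\,\delta q^3$.

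\emph{A global tuple.} Say that $H$ is \emph{transverse} to distinct hyperplanes $H_1,\dots,H_j$ if the sets $H\cap H_i$ are distinct planes. For $j\le\delta+1$, this fails for at most $(\delta+1)^2(q+1)$ hyperplanes. Choose $H_1,\dots,H_{\delta+1}\in\mathcal C$, each transverse to its predecessors.

Suppose a global tuple $F$ with the required degree bounds agrees with the first $j$ labels. On $H_{j+1}$, each component of $F_{H_{j+1}}-F$ is divisible by $\ell_{H_1}\cdots\ell_{H_j}$. Extend the quotient to $\F_q^4$, multiply it by this product, and add the result to $F$. This matches the next label and preserves both the earlier matches and the degree bounds.

After $\delta+1$ steps, let $H\in\mathcal C$ be transverse to all the $H_i$. Then $F_H-F$ vanishes on $\delta+1$ planes of $H$, so it is zero. Thus $F$ agrees with more than $2\delta q^3$ labels.

\emph{The identities.} Fix $a\in\mathcal A$. Since $\sigma$ has no eigenvalue in $\F_q$, the hyperplanes $H$ and $\sigma_a^{-1}H$ always meet in exactly $q^2$ points. Apart from the unique fixed point of $\sigma_a$, each point lies in this intersection for exactly $q^2+q+1$ hyperplanes $H$, namely those containing the line through $z$ and $\sigma_a(z)$. The hyperplanes on which $F$ agrees with the label therefore supply more than
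\[
2\delta q^3\cdot\frac{q^2-1}{q^2+q+1}>\delta q^3
\]
points at which $F$ satisfies \eqref{eq:zero}, and also \eqref{eq:copy} for this $a$. These identities have degree at most $\delta$, so they hold everywhere. The formula is then satisfiable.

For an unsatisfiable formula we conclude that $\eta<20\delta/q$. For distinct hyperplanes, the inner product of the chosen vectors is at most $1/q$ in absolute value. For nonadjacent ones it is at most $\delta/q^2$, since their tuples agree at no more than $\delta q$ points. Hence, for all labels and signs,
\begin{equation}\label{eq:no}
\Big\|\frac1T\sum_H\pm g_{H,\pi(H)}\Big\|^2\le\frac1T+\frac\eta q+\frac\delta{q^2}\le\frac{22\delta}{q^2}.
\end{equation}

\paragraph{Step 5: dimension reduction.}
Let $\Pi$ have $q^2$ rows and independent uniform entries $\pm1/q$. Put $x_{Hk}=\Pi g_{Hk}$. Each $\|x_{Hk}\|^2$ has mean one and variance at most $2/q^2$. The same is true of any weighted average, so (a) fails with probability at most $8/q^2$.

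For (b), take $u=\Pi u_0$ in \eqref{eq:yes}. Averaged over $\Pi$, the quantity $\E\|u\|^2$ equals $q$. By Markov's inequality, $\E\|u\|\le10\sqrt q$ with probability at least $0.99$.

For (c), let $\mathcal K$ be the set of signed averages in \eqref{eq:no}. For a standard Gaussian vector $\zeta$,
\[
\E\max_{y\in\mathcal K}\ip\zeta y=\frac1T\sum_H\E\max_k|\ip\zeta{g_{Hk}}|\le\sqrt{2\ln(2w)} .
\]
The subgaussian Chevet inequality \citep[Theorem 8.7.1]{vershynin} states, for a matrix $A$ of independent signs with $q^2$ rows, that
\[
\E\max_{y\in\mathcal K}\|Ay\|\le C_0\Big(\E\max_{y\in\mathcal K}\ip\zeta y+q\max_{y\in\mathcal K}\|y\|\Big).
\]
By \eqref{eq:no} and $\delta\le\log w$, the right side is $O(\sqrt{\log w})$. With probability at least $0.99$, we get $\max_{y\in\mathcal K}\|\Pi y\|\le\nu/q$. This is equivalent to (c).
\end{proof}

\paragraph{The training problem.}
For $\theta>0$, choose $q$ so that both $q$ and $q'=q^\theta$ meet the conditions of Lemma~\ref{lem:core}. Apply the lemma to each, marking the second family with primes. For $\theta=0$, use the trivial second family with $q'=T'=w'=\nu'=1$ and $x'_{11}=1$. Set $d=q^2$, $c=q'^2$ and $n=TT'ww'$.

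Identify the pairs $(t,t')$ with the first $TT'$ queries and the pairs $(k,k')$ with the first $ww'$ keys. Define
\[
Z^0_{(t,t'),(k,k')}=p_{tk}\,p'_{t'k'}\,x_{tk}(x'_{t'k'})^\top,\qquad
G_{(t,t'),(k,k')}=\frac{x_{tk}(x'_{t'k'})^\top}{TT'} .
\]
All other blocks of $G$ are zero. In $Z^0$, the remaining keys have zero blocks and the remaining queries copy the first query.

Use the $nd$ standard basis matrices as inputs, and the outputs of $Z^0$ as targets. The squared loss is then $\ell(Z)=\|Z-Z^0\|_F^2$. With probability at least $0.9$, the conclusions of the lemma hold for both families, and we assume this. By (a), $\ip G{Z^0}\ge1/4$. Set $\beta=1/(64qq'\|G\|_F^2)$.

If the formula is satisfiable, take independent pairs $(u,\pi)$ and $(u',\pi')$ from (b). The head with routing $(t,t')\mapsto(\pi(t),\pi'(t'))$ and $VO=uu'^\top$ has expected array $Z^0$, when the remaining queries follow the first. Hence
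\[
p^*\le\beta R(Z^0)\le100\,\beta\sqrt{qq'} .
\]

If the formula is unsatisfiable, then $R^*(G)\le\nu\nu'/(qq')$ by (c), because the maximum over $(k,k')$ of a product of absolute values factors. Any $Z$ with $\|Z-Z^0\|_F\le1/(8\|G\|_F)$ has $\ip GZ\ge1/8$, and so $R(Z)\ge qq'/(8\nu\nu')$. Any other $Z$ has loss at least $\beta qq'$. Hence
\[
p^*\ge\frac{\beta qq'}{8\nu\nu'} .
\]

The two cases differ by the factor $(dc)^{1/4}/(800\nu\nu')$. Both $\nu\nu'$ and $\log n$ are $O(r^{0.85}\log^2r)$, whereas $\log^9(dc)=\Theta(r^{0.9})$. The instance is built in time $n^{O(1)}$. An algorithm as in the theorem would therefore decide 3SAT with bounded error in time
\[
n^{O(\log(dc))}=2^{O(r^{0.95}\log^2r)}=2^{o(r)},
\]
which contradicts randomized ETH. \qed

\subsection{Proof of Corollary \ref{cor:softmax}}
Take one family from Lemma~\ref{lem:core}. Use $N=T$ sequences of length $n=w$ in dimension $d=q^2+1$. Sequence $t$ has tokens $(qx_{tk},1)$, and every target equals $q$. Set $\beta=qNn$. After division by $q^2Nn$, the objective is the mean of $(\hat y/q-1)^2$ over all outputs $\hat y$, plus $1/q$ times the cost, which now includes $Q_j$ and $K_j$.

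Suppose the formula is satisfiable, and fix one vector $u_0$ from \eqref{eq:witness}, independently of $\Pi$. We have $\max_k\ip{u_0}{g_{tk}}=1$ for every $t$. A random sign projection to dimension $q^2$ preserves the inner products among $Tw+1$ unit vectors up to $O(\sqrt{\log(Tw)}/q)$, with probability at least $0.99$ \citep{achlioptas}. Thus $u=\Pi u_0$ satisfies
\[
\|u\|\le2\sqrt q,\qquad\max_k\ip u{x_{tk}}=1\pm O\big(\sqrt{\log(w)/q}\big)\quad\text{for all }t.
\]
Use one head with $VO=(u,0)$ and $QK^\top=e_d(u,0)^\top$, at cost $2\|u\|$. Its scores are $q\ip u{x_{tk}}$. The softmax average of the numbers $\ip u{x_{tk}}$ is therefore within $\ln(w)/q$ of their maximum. The normalized objective is $O(q^{-1/2})$.

Suppose the formula is unsatisfiable. For any attention weights, (c) shows that a head contributes at most $(\nu+1)\|VO\|/q$ to the mean of $\hat y/q$. If that mean is below $1/2$, the normalized loss is at least $1/4$. Otherwise the cost is at least $q/(2\nu+2)$. The normalized objective is thus $\Omega(1/\nu)$.

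The gap is $\Omega(\sqrt q/\nu)$, which exceeds $d^{1/4}/\log^9d$ for large $r$. The running time calculation is the same as for Theorem~\ref{thm:hard}. \qed

\end{document}
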